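# Sharp conditions for removing the safeguard from the regularization parameter of the Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive Levenberg–Marquardt methods are usually analyzed with a positive lower bound on the multiplier in their regularization parameter. The algorithm of Karas, Santos and Svaiter allows this safeguard to be zero, and we determine what then remains of its convergence theory. Let $\kappa$ be the larger of its two acceptance constants, and consider bounded runs whose accumulation points are zeros of the residual at which a local error bound holds. All such runs converge if and only if $\kappa>1-2^{-2/3}$, and all converge q-quadratically if and only if $\kappa>1/2$. The counterexamples are polynomial systems with a global error bound, and the failure occurs from an open set of starting points. Both thresholds follow from a criterion for monotone gain-ratio updates, which Marquardt's original update violates. We also construct, for any acceptance constants, a smooth nonzero-residual problem on which a bounded unsafeguarded run has a nonstationary accumulation point.

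**Keywords** Levenberg–Marquardt method · Regularization · Error bound · Nonisolated solutions · Counterexamples

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have a locally Lipschitz Jacobian $JF$, and consider the problem

$$\min_{x\in\mathbb R^n}\|F(x)\|^2 .$$

The Levenberg–Marquardt (LM) method [10,11] repeatedly minimizes a regularized linear model of the residual. Many versions use a regularization parameter of the form $\mu_k=L_k\|F(x_k)\|^\theta$. The multiplier $L_k$ is raised or lowered according to the gain ratio, which is the actual reduction divided by the predicted one.

For zero-residual problems, fast convergence requires only a local error bound. This was shown for constant $L_k$ by Yamashita and Fukushima [17] when $\theta=2$, and by Fan and Yuan [5] when $\theta\in[1,2]$. Adaptive multipliers were treated by Fan [3], Fan and Pan [4], Bergou et al. [2] and Marumo et al. [12]. All these analyses keep $L_k$ bounded away from zero. So does that of Ahookhosh et al. [1], whose estimates give, under the error bound, vanishing steps for $0<\theta<4$ and superlinear convergence for $0<\theta<3$. The exponents 3 and 4 below come from the same estimates.

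Karas, Santos and Svaiter [9] make the safeguard $L_k\ge\delta$ optional: their algorithm accepts $\delta=0$. For that value they prove that a bounded run has some stationary accumulation point. Stationarity of every accumulation point is proved for $\delta>0$. Their proof of quadratic convergence also needs $\delta>0$, because it works in a ball whose radius vanishes with $\delta$. It is natural to ask whether these restrictions are necessary.

Known examples do not seem to answer this question. Rebjock and Boumal [16] show that one Newton step can jump far from a manifold of minimizers. An adaptive method, however, reacts to a bad step by increasing its regularization. Newton's method can also converge linearly to singular solutions from large sets of starting points. The attracting solutions studied by Izmailov et al. [8] are critical, however, and the error bound fails at them.

In this work we answer the question for methods that multiply $L_k$ by a nonincreasing function $\psi(\rho_k)$ of the gain ratio. We consider $\theta\in[0,2]$ and bounded runs that accumulate only at solutions with a local error bound. What matters is the position of $\psi$, over the accepted ratios, relative to the two curves

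$$(1-\rho)^{(4-\theta)/2}\qquad\text{and}\qquad(1-\rho)^{(3-\theta)/2}.$$

If $\psi$ lies uniformly above the first curve, these runs converge. If it lies uniformly above the second, their residuals converge superlinearly. If $\psi$ falls below a curve, the corresponding conclusion fails on a polynomial system with a global error bound, from an open set of starting points, although every full step is accepted. For step functions $\psi$ with a positive acceptance threshold we also settle the case of equality, so the conditions are necessary and sufficient.

Section 2 collects auxiliary estimates, and Sect. 3 describes the class of methods. Section 4 shows that the stationarity result of [9] for $\delta=0$ cannot be extended to all accumulation points. The sufficient conditions are proved in Sect. 5. The polynomial examples and the resulting thresholds are in Sect. 6, and Sect. 7 discusses the scope of the results.

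## 2 Technical results

Put $X^*=\{x: F(x)=0\}$. The *error bound* holds at $x^*\in X^*$ if, for some $c>0$,

$$c\,\operatorname{dist}(x,X^*)\le\|F(x)\|$$

for all $x$ near $x^*$. It is *global* if this inequality holds on $\mathbb R^n$.

Fix $\mu>0$ and a nonstationary point $x$, and write $J=JF(x)$ and $r=\|F(x)\|$. The LM step $s$ is the minimizer of

$$m(s)=\|F(x)+Js\|^2+\mu\|s\|^2 .$$

The predicted reduction and the gain ratio are

$$\mathrm{Pred}=r^2-m(s)=-\langle s,J^TF(x)\rangle=\|Js\|^2+\mu\|s\|^2,\qquad \rho=\frac{r^2-\|F(x+s)\|^2}{\mathrm{Pred}} .$$

Some authors define $\mathrm{Pred}=r^2-\|F(x)+Js\|^2$ instead. Lemma 2.1 and Theorems 5.1 and 6.4 hold, with the same proofs, under either convention.

The following estimates are standard; compare [9,17].

**Lemma 2.1** *Suppose that $JF$ is $L$-Lipschitz on the closed unit ball centered at $x$.*

1. *If $\mu\ge r^2$, then $\rho\ge1-Lr/\mu-(Lr/2\mu)^2$.*
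2. *If $d=\operatorname{dist}(x,X^*)\le1$, then $m(s)\le L^2d^4/4+\mu d^2$.*

*Proof* We have $\mu\|s\|^2\le\mathrm{Pred}\le r^2$, so $\|s\|\le1$ in item 1. Consequently,

$$\|F(x+s)\|\le\|F(x)+Js\|+\tfrac L2\|s\|^2. \tag{1}$$

Square this inequality and use $\|F(x)+Js\|^2\le r^2-\mathrm{Pred}$, $\|s\|^2\le\mathrm{Pred}/\mu$ and $\|s\|^4\le r^2\,\mathrm{Pred}/\mu^2$. This gives item 1. For item 2, use $m(s)\le m(\bar x-x)$, where $\bar x$ is a nearest solution. □

We shall also use two published facts. By [9, Proposition 5.1], if $JF$ is $L$-Lipschitz on the segment from $x$ to $x_+=x+s$, then

$$\|JF(x_+)^TF(x_+)\|\le(\mu+Lr)\|s\|+\tfrac L2\|JF(x_+)\|\,\|s\|^2. \tag{2}$$

By [6, Corollary 2], or [9, Lemma 5.4], near a solution at which the error bound holds,

$$\operatorname{dist}(x,X^*)=O\big(\|JF(x)^TF(x)\|\big). \tag{3}$$

The next lemma is an elementary invariant-cone argument. It will handle the cases of equality.

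**Lemma 2.2** *Let $\Phi$ be a smooth map with a fixed point $z^*$. Suppose that $D\Phi(z^*)$ has a simple eigenvalue $\lambda\in(0,1)$, with eigenvector $e$, and that all its other eigenvalues have modulus less than $\lambda$. Let $\varrho$ be a smooth function with $D\varrho(z^*)e>0$. Then every neighborhood of $z^*$ contains a nonempty open set $K$ such that $\Phi(K)\subset K$ and $\varrho>\varrho(z^*)$ on $K$.*

*Proof* On the invariant complement of $e$, choose a norm for which $|D\Phi(z^*)f|\le\lambda'|f|$ with $\lambda'<\lambda$. With $f$ ranging over this complement, let

$$K=\{z^*+\alpha e+f:\ 0<\alpha<\alpha_0,\ |f|<c\alpha\}.$$

Fix $c>0$ so small that $D\varrho(z^*)(\alpha e+f)\ge\frac\alpha2D\varrho(z^*)e$ whenever $|f|<c\alpha$. The image of a point of $K$ has coordinates

$$\alpha_+=\lambda\alpha+O(\alpha^2),\qquad |f_+|\le\lambda'c\alpha+O(\alpha^2).$$

Both assertions follow for small $\alpha_0$. □

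## 3 The algorithm

Let $\theta\in[0,2]$ and $\beta\in[0,1)$. Let $\psi:\mathbb R\to(0,\infty)$ be nonincreasing, bounded and bounded away from zero. We assume that its left limits satisfy

$$\psi(\beta-)>1>\psi(1-).$$

Thus the multiplier increases after a failed step and decreases after a very good one. We write $F_k=F(x_k)$ and $J_k=JF(x_k)$.

**Algorithm 1.** Input: $x_0\in\mathbb R^n$ and $L_0>0$. For $k=0,1,\dots$, while $J_k^TF_k\ne0$:

1. Set $\mu_k=\chi_kL_k\|F_k\|^\theta$, where $\chi_k\in[1/2,1]$, and $\chi_k=1$ if $J_k$ is onto.
2. Compute the LM step $s_k$ and its gain ratio $\rho_k$.
3. If $\rho_k\ge\beta$, set $t_k=1$. Otherwise choose $t_k\in[0,1)$ with $\|F(x_k+t_ks_k)\|\le\|F_k\|$.
4. Set $x_{k+1}=x_k+t_ks_k$ and $L_{k+1}=\psi(\rho_k)L_k$.

Three observations will be used below.

(i) We call Algorithm 1 of [9] with $\delta=0$ the *KSS method*. It has parameters $\beta\in(0,1)$ and $\eta\in[0,1)$. After the constant $(2+\sqrt5)/4$ is absorbed into $L_k$, it is an instance of the scheme above with $\theta=1$ and

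$$\psi(\rho)=\begin{cases}2,&\rho<\beta,\\ 1,&\beta\le\rho\le\eta,\\ 1/2,&\text{otherwise.}\end{cases}$$

The factor $\chi_k$ covers the interval $[\mu_k^-,\mu_k^+]$ of [9], which is a single point when $J_k$ is onto. The step length is the first $t\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$\|F(x_k+ts_k)\|^2\le\|F_k\|^2-\beta t\,\mathrm{Pred}_k. \tag{4}$$

(ii) For $\omega_0>0$, replacing $F(x)$, $x_0$, $L_0$ by $F(\omega_0x)$, $x_0/\omega_0$, $\omega_0^2L_0$ divides all iterates by $\omega_0$ and preserves the gain ratios. An example for one value of $L_0$ therefore gives an example for every value.

(iii) Multiplying a polynomial $F$ by a smooth cutoff equal to one on a large ball makes $JF$ globally Lipschitz. This does not affect full-step runs in a smaller ball, or the local error bound there. Our polynomial examples thus also yield examples under the standing assumption of [9].

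**Definition 3.1** An infinite run of Algorithm 1 is *regular* if $(x_k)$ is bounded and each of its accumulation points is a point of $X^*$ at which the error bound holds.

In particular, every run converging to such a point is regular. The behavior of regular runs will be described by the two numbers

$$\Gamma_p=\inf_{\beta\le\rho<1}\frac{\psi(\rho)}{(1-\rho)^{(p-\theta)/2}},\qquad p=3,4. \tag{5}$$

Note that $\Gamma_3\le\Gamma_4$.

## 4 General convergence without the safeguard

A bounded run of the KSS method has a stationary accumulation point [9, Proposition 4.1]. We show that it may have a nonstationary one as well. As in the examples of Powell [15] and Mascarenhas [13], we prescribe a nearly periodic sequence first and fit the function afterwards.

**Proposition 4.1** *For any $\beta\in(0,1)$, $\eta\in[0,1)$ and $L_0>0$, there are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with Lipschitz Jacobian and a starting point from which the KSS method, with $\chi_k\equiv1$, generates a bounded sequence having a nonstationary accumulation point.*

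*Proof* Throughout, $j\ge j_0$ with $j_0$ sufficiently large. Put

$$\tau_j=2^{-\lceil\sqrt j\rceil},\qquad a_j=3\sum_{i\ge j}\tau_i .$$

Both sequences decay faster than every power of $1/j$. The run will visit $P_j,R_j,S_j,P_{j+1},\dots$, with the following data.

| Point | Coordinates | Value of $F$ | Multiplier |
|---|---|---|---|
| $P_j$ | $(a_j,\,0)$ | $(1+a_j,\,1)$ | $2^{-j}$ |
| $R_j$ | $(u_j,\,1+1/j)$ | $(1+a_j-\tau_j,\,1)$ | $2^{1-j}$ |
| $S_j$ | $(u_j,\,-1-1/j)$ | $(1+a_j-2\tau_j,\,1)$ | $2^{-j}$ |

The last two columns determine the regularization parameter $\mu(z)=O(2^{-j})$ at each listed point $z$. We set

$$u_j=a_j-\tau_j\frac{1+a_j}{1+\mu(P_j)} .$$

Let $\varphi$ be smooth, supported in the open disc of radius $1/2$, and equal to one near the origin. Choose a smooth function $h$ of one variable such that:

- $h(v)=0$ for $|v|\le1$, and $h(v)=1$ for $|v|\ge2$;
- $h=a_j-\tau_j$ near $1+1/j$, and $h=a_j-2\tau_j$ near $-1-1/j$.

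Such a function is obtained from a fixed cutoff by adding disjoint flat-topped bumps of widths comparable to $j^{-2}$. The decay of $a_j$ makes their sum converge in every $C^l$ norm. The first component of $F$ is $1+u\varphi(u,v)+h(v)$.

To define the second component, put

$$\Delta(P_j)=\Big(0,\frac{1+1/j}{\tau_j}\Big),\qquad\Delta(R_j)=S_j-R_j,\qquad\Delta(S_j)=P_{j+1}-S_j .$$

At each listed point, $\mu\|\Delta\|^2=O(2^{-j}\tau_j^{-2})\to0$. Hence the equation $\gamma^2\|\Delta\|^2+\mu=\gamma$ has a root $\gamma\in[\mu,2\mu]$. The vector $g=-\gamma\Delta$ satisfies

$$-\frac{g}{\|g\|^2+\mu}=\Delta,\qquad\|g\|=O(2^{-j}/\tau_j). \tag{6}$$

The second component of $F$ is

$$1+\sum_{j\ge j_0}\ \sum_{z\in\{P_j,R_j,S_j\}}\varphi\Big(\frac{x-z}{\tau_j}\Big)\langle g(z),x-z\rangle .$$

A listed point of index $j$ is at distance at least $\tau_j$ from all the others, so the supports are disjoint. The terms have $C^l$ norms $O(2^{-j}\tau_j^{-l-1})$, which are summable. Thus $F$ is smooth, has bounded second derivatives, and takes the tabulated values.

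At $R_j$ and $S_j$, the rows of the Jacobian are $0$ and $g^T$. By (6), the step is $\Delta$, and $\mathrm{Pred}=\gamma\|\Delta\|^2=O(2^{-j})$. The actual reduction is at least $2\tau_j$. Hence $\rho>1$, the full step is taken, and the multiplier is halved.

At $P_j$ the Jacobian is diagonal, with rows $(1,0)$ and $g^T$. Therefore

$$s=\Big(-\frac{1+a_j}{1+\mu},\frac{1+1/j}{\tau_j}\Big),\qquad\mathrm{Pred}=\frac{(1+a_j)^2}{1+\mu}+\gamma\|\Delta\|^2\le2 .$$

The trial lengths $t\ge2\tau_j$ lead to points with $v\ge2$, where $F=(2,1)$, so they fail (4). The length $t=\tau_j$ leads to $R_j$ and reduces $\|F\|^2$ by at least $2\tau_j$, so it satisfies (4). The multiplier is doubled.

The run from $P_{j_0}$ with $L_0=2^{-j_0}$ thus follows the table. We have $P_j\to0$ and $JF(P_j)^TF(P_j)\to(1,0)$, so the origin is a nonstationary accumulation point. Observation (ii) gives any other $L_0$. □

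## 5 Convergence under an error bound condition

Lowering the multiplier is harmless if the residual falls enough in the same iteration. The numbers (5) measure this balance.

**Theorem 5.1** *Let $JF$ be locally Lipschitz, and consider a regular run of Algorithm 1.*

1. *If $\Gamma_4>1$, then $(x_k)$ converges r-linearly to a solution.*
2. *If $\Gamma_3>1$, then in addition $t_k=1$ for large $k$, and $\|F_k\|\to0$ q-superlinearly. The iterates converge q-superlinearly if $\theta<2$, and q-quadratically if $1\le\theta<2$.*

*Proof* Write

$$r_k=\|F_k\|,\qquad q_k=r_{k+1}/r_k\le1,\qquad\ell_k=L_kr_k^\theta,$$

so that $\ell_k/2\le\mu_k\le\ell_k$. Regularity and compactness give $r_k\to0$ and $\operatorname{dist}(x_k,X^*)=O(r_k)$. Lemma 2.1 applies at all iterates with a common constant $L$.

We first show that $\mu_k\to0$. Choose $\bar\rho<1$ with $\psi(\bar\rho)<1$. By item 1 of Lemma 2.1, there is $C$ such that $\ell_k\ge Cr_k$ implies $\rho_k\ge\bar\rho$. Hence

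$$\ell_{k+1}\le\psi(\rho_k)\ell_k\le\max\{\psi(\bar\rho)\ell_k,\ Cr_k\sup\psi\},$$

which forces $\ell_k\to0$. Item 2 of the lemma now gives

$$\|F_k+J_ks_k\|=o(r_k),\qquad\frac{\mathrm{Pred}_k}{r_k^2}\to1,\qquad\|s_k\|^2=O\Big(r_k^2+\frac{r_k^4}{\ell_k}\Big). \tag{7}$$

For any exponent $p$,

$$\frac{r_{k+1}^p}{\ell_{k+1}}=\frac{q_k^{\,p-\theta}}{\psi(\rho_k)}\cdot\frac{r_k^p}{\ell_k}. \tag{8}$$

Suppose that $p\in\{3,4\}$ and $\Gamma_p>1$. When $\rho_k<\beta$, the first factor on the right of (8) is at most $1/\psi(\beta-)<1$. When $\rho_k\ge\beta$, we have

$$q_k^2=1-\rho_k\frac{\mathrm{Pred}_k}{r_k^2}=1-\rho_k+o(1),$$

because $0\le\rho_k\le r_k^2/\mathrm{Pred}_k$. Along these iterations, therefore,

$$q_k^{\,p-\theta}\le\max\{1-\rho_k,0\}^{(p-\theta)/2}+o(1)\le\frac{\psi(\rho_k)}{\Gamma_p}+o(1).$$

Since $\psi$ is bounded away from zero, the upper limit of the factor in (8) is less than one. Thus $r_k^p/\ell_k\to0$ at a geometric rate. As $(\ell_k)$ is bounded, so does $r_k$.

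For $p=4$, (7) shows that $\|s_k\|$ decays geometrically. This proves item 1. Let $\hat x$ be the limit.

For $p=3$, (7) gives $\|s_k\|^2=o(r_k)$, and (1) yields $\|F(x_k+s_k)\|=o(r_k)$. Hence $\rho_k\to1$, the steps are eventually full, and $q_k\to0$. Also, $(L_k)$ is eventually decreasing.

If $\theta<2$, then (8) with $p=2$ shows that $r_k^2/\ell_k\to0$. By (7), $\|s_k\|=O(r_k)$, and summing gives $\|x_k-\hat x\|=O(r_k)$. Conversely, $r_k=O(\|x_k-\hat x\|)$. The iterates therefore converge q-superlinearly.

If also $\theta\ge1$, then $\mu_k=O(r_k)$. From (3) and (2),

$$r_{k+1}=O\big(\operatorname{dist}(x_{k+1},X^*)\big)=O\big(\|J_{k+1}^TF_{k+1}\|\big)=O(r_k^2),$$

which gives the q-quadratic rate. □

## 6 Counterexamples under an error bound condition

We now construct systems on which Newton's method stably reduces the residual by a prescribed factor $q\in(0,1)$. This behavior persists as long as $\mu/\|F\|^p$ is small. If $\psi$ is too small, the algorithm itself keeps that quotient small.

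### 6.1 On the rescaled step

We separate a scale variable $\varepsilon$ from shape variables $\zeta$. Reductions of this kind are familiar from the study of Newton's method at singular roots [7].

**Definition 6.1** A smooth map $F:\mathbb R^n\to\mathbb R^n$ has a *trap of type $(p,q)$* if there are:

- an orthogonal map $\Sigma$ with $F\circ\Sigma=F$;
- a smooth map $X(\zeta,\varepsilon)$, defined near a point $(\zeta^*,0)\in\mathbb R^{n-1}\times\mathbb R$, which takes $\{\varepsilon\neq0\}$ homeomorphically onto an open set where $F\ne0$ and $JF$ is invertible;
- smooth functions $Z,\Lambda,Q,\Pi$ of $(\zeta,\varepsilon,\omega)$, defined near $z^\circ=(\zeta^*,0,0)$;

with the following properties.

(a) For $\varepsilon\ne0$ and $\omega>0$, the LM step at $x=X(\zeta,\varepsilon)$ with $\mu=\omega\|F(x)\|^p$ satisfies

$$\Sigma(x+s)=X(Z,\varepsilon\Lambda),\qquad\|F(x+s)\|=Q\|F(x)\|,\qquad\mathrm{Pred}=\Pi\|F(x)\|^2.$$

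Moreover, $\Pi=1$ when $\varepsilon=0$.

(b) At $z^\circ$, we have $Z=\zeta^*$, $0<|\Lambda|<1$ and $Q=q$, and the matrix $Z_\zeta$ has spectral radius less than one.

(c) At $z^\circ$, the number $b=Q_\omega+Q_\zeta(I-Z_\zeta)^{-1}Z_\omega$ is positive.

Here subscripts denote partial derivatives. By (b), the map $Z(\cdot,0,\omega)$ has a fixed point $\zeta(\omega)$ that depends smoothly on small $\omega$, with $\zeta(0)=\zeta^*$. The number $b$ is the derivative at zero of

$$\widehat Q(\omega)=Q(\zeta(\omega),0,\omega).$$

Thus (c) says that a little regularization slows the limiting motion. It is needed only when $\Gamma_p=1$.

### 6.2 An oscillating system

For $q\in(0,1)$, define

$$a(v)=1-\tfrac q4(v^2-1)+(v^2-1)^2,\qquad g(v)=8-2(v^2-1)+(v^2-1)^2,$$

and

$$F(u,v)=\big(w,\ g(v)w^2\big),\qquad w=a(v)u. \tag{9}$$

Since $a\ge63/64$, the solution set is the line $u=0$, and the error bound is global.

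**Proposition 6.2** *The system (9) has a trap of type $(4,q)$ whose data depend smoothly on $q$.*

*Proof* Take $\Sigma(u,v)=(u,-v)$, $X(\zeta,\varepsilon)=(\varepsilon/a(\zeta),\zeta)$ and $\zeta^*=1$, so that $w=\varepsilon$. At $v=1$,

$$a=1,\quad a'=-\tfrac q2,\quad a''=8-\tfrac q2,\qquad g=8,\quad g'=-4,\quad g''=4.$$

In particular, $\det JF=ag'\varepsilon^2\neq0$ for $\zeta$ near $1$ and $\varepsilon\neq0$.

Write $s=(\Delta u,D)$, and denote the first component of $F+Js$ by $\varepsilon^2Y$. Then

$$\Delta u=\frac\varepsilon a\Big(\varepsilon Y-1-\frac{a'}aD\Big),$$

and

$$\frac{m(s)}{\varepsilon^4}=Y^2+(g'D-g+2\varepsilon gY)^2+\omega(1+\varepsilon^2g^2)^2\big(D^2+(\Delta u)^2\big).$$

This is a quadratic in $(Y,D)$ with smooth coefficients, and its Hessian is positive definite at $z^\circ$. Its minimizer is therefore smooth near $z^\circ$. At $\varepsilon=0$ the minimizer is

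$$Y=0,\qquad D=\frac{gg'}{g'^2+\omega}.$$

The new point is described by

$$Z=-(\zeta+D),\qquad\Lambda=\frac{a(\zeta+D)}{a(\zeta)}\Big(\varepsilon Y-\frac{a'(\zeta)}{a(\zeta)}D\Big).$$

At $z^\circ$ we find $D=-2$, $D_\zeta=1-gg''/g'^2=-1$ and $D_\omega=1/8$. Hence

$$Z=1,\qquad Z_\zeta=0,\qquad Z_\omega=-\tfrac18,\qquad\Lambda=-q .$$

Since $\|F\|=|\varepsilon|(1+\varepsilon^2g^2)^{1/2}$, the function $Q$ is smooth and equals $|\Lambda|$ at $\varepsilon=0$. Both $m(s)$ and $\|F+Js\|^2$ are smooth multiples of $\varepsilon^4$, so $\Pi$ is smooth and equals one at $\varepsilon=0$. This proves (a) and (b).

At the fixed point $\zeta=\zeta(\omega)$ we have $D=-2\zeta$, and so $\widehat Q=-2\zeta a'(\zeta)/a(\zeta)$. As $\zeta'(0)=-1/8$,

$$b=\tfrac14\big(a'(1)+a''(1)-a'(1)^2\big)=\tfrac14\big(8-q-\tfrac{q^2}4\big)>0 .$$

This proves (c). □

### 6.3 A linearly convergent system

For $q\in(0,1)$ and $v\in\mathbb R^2$, put

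$$c_1=-\frac{q(8+q)}{8(1-q)},\qquad c_2=\frac{q-c_1}{\sqrt q},\qquad B(v)=c_1\|v\|^2-2c_2v_1v_2 .$$

Given $N>0$, define the quartic map

$$F(u,v)=w\cdot\Big(1,\ w-\tfrac12\|v\|^2,\ Nv_1v_2\Big),\qquad w=u+B(v). \tag{10}$$

Its solution set is the surface $w=0$. Changing only $u$ shows that $\operatorname{dist}(x,X^*)\le|w|\le\|F(x)\|$ everywhere.

**Proposition 6.3** *Let $q_0\in(0,1)$ and fix $N$ sufficiently large. For all $q$ near $q_0$, the system (10) has a trap of type $(3,q)$ whose data depend smoothly on $q$.*

*Proof* Let $\Sigma$ exchange $v_1$ and $v_2$. For $\zeta=(\xi,\tau)$, put

$$V=(e^{-\xi/2},e^{\xi/2}),\qquad W=2\sinh\xi\,\tanh\tau .$$

Define $X(\zeta,\varepsilon)$ by $v=\varepsilon V$ and $w=\varepsilon^2W$. Take $\zeta^*=(\tau^*,\tau^*)$, where $\tau^*>0$ and $\cosh^2\tau^*=1/q$. Near $\zeta^*$ and for $\varepsilon\ne0$, these are local coordinates, and

$$\det JF=Nw^2(v_2^2-v_1^2)\ne0 .$$

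*Property (a).* Write $s=(\Delta u,\varepsilon D)$, and denote the first component of $F+Js$ by $\varepsilon^4Y$. Then

$$\Delta u=\varepsilon^2\big(\varepsilon^2Y-W-\langle\nabla B(V),D\rangle\big).$$

The other two components of $F+Js$ are

$$\varepsilon^4\left[WE(MD-We_1)+\varepsilon^2Y\begin{pmatrix}2W-\|V\|^2/2\\ N\end{pmatrix}\right],$$

where $e_1=(1,0)^T$ and

$$M=\begin{pmatrix}-V_1&-V_2\\ V_2&V_1\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&N\end{pmatrix}.$$

Also, $\|F\|$ is $\varepsilon^2W$ times a smooth function equal to one at $\varepsilon=0$. Hence $m(s)/\varepsilon^8$ is a quadratic in $(Y,D)$ with smooth coefficients. At $\varepsilon=0$ it equals

$$Y^2+W^2\|E(MD-We_1)\|^2+\omega W^3\|D\|^2. \tag{11}$$

Since $\det M=2\sinh\xi\neq0$, the minimizer is smooth near $z^\circ$. At $\varepsilon=\omega=0$ it is

$$Y=0,\qquad D_0=WM^{-1}e_1=\tanh\tau\,(V_1,-V_2).$$

After the step, $v$ becomes $\varepsilon(V+D)$ and $w$ becomes $\varepsilon^2(\varepsilon^2Y+B(D))$. The entries of $V+D$ are positive near $z^\circ$. Thus $\Lambda$ and $Z=(\xi_+,\tau_+)$ are given by

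$$\Lambda=\sqrt{(V_1+D_1)(V_2+D_2)},\qquad \xi_+=\log\frac{V_1+D_1}{V_2+D_2},\qquad\tanh\tau_+=\frac{\varepsilon^2Y+B(D)}{2\Lambda^2\sinh\xi_+}.$$

We check below that $(\xi_+,\tau_+)=\zeta^*$ at $z^\circ$, so these formulas define smooth functions. The function $Q$ is then smooth and equals $B(D)/W$ at $\varepsilon=0$. Both $m(s)$ and $\|F+Js\|^2$ are smooth multiples of $\varepsilon^8$, which gives the assertions about $\Pi$.

*Property (b).* Suppose that $\varepsilon=0$ and $D=\tanh\sigma\,(V_1,-V_2)$ for some $\sigma$. The formulas above become

$$\Lambda=\frac1{\cosh\sigma},\qquad\xi_+=2\sigma-\xi,\qquad\tanh\tau_+=\frac{\sinh^2\sigma\,(c_1\cosh\xi+c_2)}{\sinh(2\sigma-\xi)}. \tag{12}$$

For $\omega=0$ we have $\sigma=\tau$. Put $C=\cosh\tau^*$ and $S=\sinh\tau^*$. Our choice of $c_1$ and $c_2$ gives

$$c_1C+c_2=\frac1C,\qquad C^2(1+c_1S^2)=-\frac18 .$$

The first identity shows that $\zeta^*$ is fixed, with $\Lambda=\sqrt q$ and $Q=\Lambda^2=q$. Logarithmic differentiation of the last formula in (12) at this point gives

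$$\frac{d\tau_+}{SC}=\frac{2C}S\,d\sigma+c_1SC\,d\xi-\frac CS(2\,d\sigma-d\xi).$$

By the second identity, $d\tau_+=-d\xi/8$. Therefore

$$Z_\zeta=\begin{pmatrix}-1&2\\-1/8&0\end{pmatrix},$$

and both eigenvalues of this matrix equal $-1/2$.

*Property (c).* Take $q=q_0$. At $\varepsilon=0$, the functions $Z$ and $Q$ depend on $\omega$ and $N$ only through $D$, and $D_0$ does not depend on $N$. Hence $b$ is the value at $D_\omega$ of a linear functional that is independent of $N$. By (11),

$$D_\omega=-WM^{-1}E^{-2}M^{-T}D_0\ \longrightarrow\ -\frac{\|D_0\|^2}{W}\,D_0\qquad(N\to\infty).$$

It suffices to show that the functional is positive on a negative multiple of $D_0$.

To evaluate it there, use the auxiliary family $D=\tanh(\tau-\omega)\,(V_1,-V_2)$, whose derivative at $\omega=0$ is such a multiple. For this family, (12) holds with $\sigma=\tau-\omega$. The derivatives of its fixed point at $\omega=0$ satisfy

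$$\dot\xi=\dot\sigma,\qquad\dot\tau=-\dot\xi/8,\qquad\dot\sigma=\dot\tau-1,$$

so $\dot\sigma=-8/9$. At a fixed point, $Q=\Lambda^2=\cosh^{-2}\sigma$, and this has a positive derivative. Thus $b>0$ for large $N$. With $N$ fixed, the inequality persists for $q$ near $q_0$. □

### 6.4 The results

It remains to show that the update of the multiplier does not release the iterates from the trap.

**Theorem 6.4** *Let $p\in\{3,4\}$. Suppose that either*

- *$\Gamma_p<1$; or*
- *$\Gamma_p=1$, $\beta>0$ and $\psi$ takes finitely many values.*

*Then, for every $L_0>0$, there are a square polynomial system with a global error bound and a nonempty open set of starting points with the following properties. Each run of Algorithm 1 from this set is regular and takes only full steps. The ratios $\|F_{k+1}\|/\|F_k\|$ stay in a compact subinterval of $(0,1)$. Furthermore:*

1. *if $p=3$, then $n=3$, and $(x_k)$ converges to a solution, but not r-superlinearly;*
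2. *if $p=4$, then $n=2$ and $\inf_k\|x_{k+1}-x_k\|>0$.*

*Proof* Use (10) for $p=3$ and (9) for $p=4$, with $q$ to be chosen. The LM step commutes with $\Sigma$, and $\chi_k=1$ in the trap because $J_k$ is invertible. We may therefore describe the state of the algorithm by $(\zeta_k,\varepsilon_k,\omega_k)$, where

$$\Sigma^kx_k=X(\zeta_k,\varepsilon_k),\qquad\omega_k=L_k\|F_k\|^{\theta-p}.$$

The gain ratio is the smooth function $\varrho=(1-Q^2)/\Pi$. Where $\varrho\ge\beta$, one iteration is the map

$$(\zeta,\varepsilon,\omega)\mapsto\Big(Z,\ \varepsilon\Lambda,\ \omega\,\frac{\psi(\varrho)}{Q^{p-\theta}}\Big). \tag{13}$$

We shall find a nonempty open invariant set close to $z^\circ$ on which $\varepsilon\ne0$, $\omega>0$ and $\varrho>\beta$.

*The case $\Gamma_p<1$.* Choose $\rho'\in[\beta,1)$ with $\psi(\rho')<(1-\rho')^{(p-\theta)/2}$. Then choose $q\in(0,1)$ with

$$1-q^2>\rho',\qquad q^{p-\theta}>\psi(\rho').$$

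Near $z^\circ$ we have $\varrho>\rho'$ and $\psi(\varrho)\le\psi(\rho')<Q^{p-\theta}$. So the full step is accepted, and both $\omega$ and $|\varepsilon|$ decrease.

By (b), there are a norm and constants $c<1$ and $C'$ such that, near $z^\circ$,

$$|Z-\zeta^*|\le c|\zeta-\zeta^*|+C'(|\varepsilon|+|\omega|).$$

If $h$ and $h'$ are small and $2C'h'\le(1-c)h$, the set

$$\{|\zeta-\zeta^*|<h,\quad0<|\varepsilon|<h',\quad0<\omega<h'\}$$

is therefore invariant.

*The case $\Gamma_p=1$.* On each interval of constancy of $\psi$, the infimum in (5) is approached at the left endpoint. Some such interval gives the value one. It is not a single point, since the next interval would then give a smaller value. Hence there are $\kappa$ and $\kappa'$, with $\beta\le\kappa<\kappa'<1$, such that

$$\psi=q_0^{\,p-\theta}\ \text{ on }(\kappa,\kappa'),\qquad q_0=\sqrt{1-\kappa}\in(0,1).$$

Since $\widehat Q(0)=q$, the implicit function theorem gives, for each small $\omega^*>0$, a value of $q$ near $q_0$ with $\widehat Q(\omega^*)=q_0$. For this $q$, the point $z^*=(\zeta(\omega^*),0,\omega^*)$ is fixed by the smooth map

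$$\Phi=\big(Z,\ \varepsilon\Lambda,\ \omega(q_0/Q)^{p-\theta}\big).$$

Moreover, $\varrho(z^*)=\kappa$, and $\Phi$ agrees with (13) wherever $\kappa<\varrho<\kappa'$.

The hyperplane $\varepsilon=0$ is invariant. The eigenvalues of $D\Phi(z^*)$ are $\Lambda(z^*)$ and those of its restriction to that hyperplane,

$$A=\begin{pmatrix}Z_\zeta&Z_\omega\\-\gamma Q_\zeta&1-\gamma Q_\omega\end{pmatrix},\qquad\gamma=\frac{(p-\theta)\omega^*}{q_0},$$

where the derivatives are taken at $z^*$. As $\omega^*\to0$, one simple real eigenvalue $\lambda$ of $A$ tends to one. All other eigenvalues of $D\Phi(z^*)$ stay in a fixed disc about zero of radius less than one. By (b), (c) and continuity,

$$\det(I-A)=\gamma\,\det(I-Z_\zeta)\,\big(Q_\omega+Q_\zeta(I-Z_\zeta)^{-1}Z_\omega\big)>0$$

for small $\omega^*$. The other eigenvalues contribute a positive factor to this determinant, so $\lambda<1$.

Fix such an $\omega^*$, and let $e$ be an eigenvector of $A$ for $\lambda$. Its $\omega$-component is nonzero, because $\lambda$ is not an eigenvalue of $Z_\zeta$. Normalize that component to $-1$. The last row of $A$ gives

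$$DQ(z^*)e=\frac{\lambda-1}{\gamma}<0 .$$

Since $\Pi=1$ on the hyperplane, $D\varrho(z^*)e=-2q_0\,DQ(z^*)e>0$. Lemma 2.2 now provides a nonempty open $\Phi$-invariant set on which $\omega>0$ and $\kappa<\varrho<\kappa'$. Its part with $\varepsilon\neq0$ is the required set.

*Conclusion.* In both cases we may take the invariant set so close to $z^\circ$ that $Q$ and $|\Lambda|$ stay in compact subintervals of $(0,1)$. It corresponds to an open set of pairs $(x_0,L_0)$. Fix a value of $L_0$ with a nonempty section; observation (ii) then gives all other values.

Along each run, $\varepsilon_k\to0$ and $(\zeta_k)$ is bounded, so the run is regular. For (10), we have $x_k\to0$. Since $\|F_k\|=O(\|x_k\|)$, the norms $\|x_k\|$ are bounded below by a positive geometric sequence. For (9), the number $(-1)^kv_k$ stays close to one, so consecutive iterates stay apart. □

Theorems 5.1 and 6.4 together characterize the usual threshold rules.

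**Corollary 6.5** *Let $0<\beta\le\kappa<1$ and $\nu>1$. Suppose that $\psi$ takes finitely many values, with $\psi\ge1$ on $[\beta,\kappa)$ and $\psi=1/\nu$ on $(\kappa,\infty)$. Over all maps $F$ with locally Lipschitz Jacobian:*

1. *every regular run converges if and only if $\nu(1-\kappa)^{(4-\theta)/2}<1$;*
2. *every regular run has q-superlinearly convergent residuals if and only if $\nu(1-\kappa)^{(3-\theta)/2}<1$.*

*In particular, let $\kappa=\max\{\beta,\eta\}$ in the KSS method. Every regular run converges if and only if $\kappa>1-2^{-2/3}$, and every regular run converges q-quadratically if and only if $\kappa>1/2$.*

*Proof* On $[\beta,\kappa)$, the quotient in (5) is at least $(1-\beta)^{-(p-\theta)/2}>1$. Its infimum on $[\kappa,1)$ is $\nu^{-1}(1-\kappa)^{-(p-\theta)/2}$. Apply Theorem 5.1 if this number exceeds one, and Theorem 6.4 otherwise. The KSS method has $\theta=1$ and $\nu=2$. □

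Thus the conclusion of [9, Theorem 5.6] is false for $\delta=0$ and $\kappa\le1/2$. The slowdown can be severe. For $\kappa<1/2$, the number $\rho'$ in the proof of Theorem 6.4 may be taken just above $\kappa$, so the residual ratios can be kept arbitrarily close to $\sqrt{1-\kappa}$. The experiments in [9] use $\beta=\eta=10^{-4}$ with a positive safeguard. Without it, the ratio can stay near $0.99995$ forever.

**Remark 6.6** The criterion also applies to other familiar updates.

- *Marquardt's update* [11], with the identity as scaling matrix, divides $\mu_k$ by a fixed $\nu>1$ after every successful step. Here $\theta=\beta=0$ and $\Gamma_3=\Gamma_4=1/\nu$, so both failures occur for every $\nu$. The treatment of rejected steps is irrelevant, since the examples have none.
- *Division by four when the ratio exceeds $3/4$* is the case $\nu=4$, $\kappa=3/4$ of Corollary 6.5. Convergence of regular runs is guaranteed exactly for $\theta<2$, and superlinear convergence exactly for $\theta<1$. The common choices $\theta=1$ and $\theta=2$ are the two cases of equality.
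- *Nielsen's update* [14] has $\theta=\beta=0$ and $\psi(\rho)=\max\{1/3,\,1-(2\rho-1)^3\}$ for $\rho\ge0$. Consider its version with the fixed factor $2$ for $\rho<0$. Separate estimates on $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1)$ give $\Gamma_3\ge9/8$. Every regular run of this version converges q-superlinearly, with no safeguard.

## 7 Final remarks

The safeguard in [9] plays two different roles. For regular runs, a sufficiently demanding test for lowering the multiplier can replace it, and Corollary 6.5 says exactly how demanding the test must be. For stationarity of all accumulation points, Proposition 4.1 shows that no choice of the acceptance constants can replace it.

The polynomial examples start with $\mu_0$ small relative to $\|F_0\|^p$. For a prescribed $L_0$, this is arranged by scaling the variables, so the system depends on $L_0$. Theorem 5.1 concerns the asymptotics of regular runs and does not give a radius of attraction independent of $L_0$. The case $\Gamma_p=1$ is left open when $\beta=0$ or $\psi$ takes infinitely many values.

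## References

1. Ahookhosh, M., Aragón Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. Adv. Comput. Math. **45**, 2771–2806 (2019)
2. Bergou, E., Diouane, Y., Kungurtsev, V.: Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems. J. Optim. Theory Appl. **185**, 927–944 (2020)
3. Fan, J.: A modified Levenberg–Marquardt algorithm for singular system of nonlinear equations. J. Comput. Math. **21**, 625–636 (2003)
4. Fan, J., Pan, J.: Convergence properties of a self-adaptive Levenberg–Marquardt algorithm under local error bound condition. Comput. Optim. Appl. **34**, 47–62 (2006)
5. Fan, J., Yuan, Y.-X.: On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. Computing **74**, 23–39 (2005)
6. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
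7. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. **20**, 747–773 (1983)
8. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
9. Karas, E.W., Santos, S.A., Svaiter, B.F.: Algebraic rules for computing the regularization parameter of the Levenberg–Marquardt method. Comput. Optim. Appl. **65**, 723–751 (2016)
10. Levenberg, K.: A method for the solution of certain non-linear problems in least squares. Quart. Appl. Math. **2**, 164–168 (1944)
11. Marquardt, D.W.: An algorithm for least-squares estimation of nonlinear parameters. J. Soc. Ind. Appl. Math. **11**, 431–441 (1963)
12. Marumo, N., Okuno, T., Takeda, A.: Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares. Comput. Optim. Appl. **84**, 833–874 (2023)
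13. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
14. Nielsen, H.B.: Damping parameter in Marquardt's method. Report IMM-REP-1999-05, Technical University of Denmark (1999)
15. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics 1066, pp. 122–141. Springer, Berlin (1984)
16. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
17. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249 (2001)
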